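# Linear Convergence and Smoothed Complexity of a Projection and Contraction Method for Steiner Networks with Distinct Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shortest network with a given full Steiner topology is a standard test problem for projection and contraction methods. Its operator is skew-symmetric and its feasible set is curved, so the general theory gives only sublinear rates. We prove that the method with an Armijo-type line search converges linearly whenever the $N$ terminals in $\mathbb R^d$, $d\ge2$, are distinct. Neither uniqueness nor strict complementarity is needed. We then count iterations, for terminals scaled to diameter one and the worst feasible start with Steiner points in their convex hull. If a shortest network is a Steiner tree, accuracy $\varepsilon$ takes $O(N^2\sigma^{-1}\log(N/\varepsilon))$ iterations, where $\sigma$ is the least distance between terminals. For arbitrary full topologies there is no bound in terms of $N$, $\sigma$ and $\varepsilon$. After a Gaussian perturbation of the terminals, however, the count is polynomial with high probability for every fixed full topology. Its expectation is polynomial when $d\ge3$, and it is infinite for four terminals in the plane.

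**Keywords:** variational inequalities; projection and contraction method; Steiner network; error bound; linear convergence; smoothed analysis

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of a Euclidean space $H$ and let $A:H\to H$. The variational inequality problem (VIP) asks for $u^*\in\Omega$ with

$$\langle Au^*,u-u^*\rangle\ge0\quad\forall u\in\Omega. \tag{1}$$

We write $\mathcal S$ for its solution set. The projection and contraction method (PCM) of He [1] is

$$\begin{cases} y_n=P_\Omega(u_n-\beta_nAu_n),\\ \Theta_n=u_n-y_n-\beta_n(Au_n-Ay_n),\\ u_{n+1}=u_n-\eta\gamma_n\Theta_n,\qquad \gamma_n=\langle u_n-y_n,\Theta_n\rangle/\|\Theta_n\|^2.\end{cases} \tag{2}$$

Cai, Gu and He [2] proved an ergodic $O(1/n)$ rate for monotone Lipschitz operators. Jolaoso and Aphane [3] chose $\beta_n$ by a line search and added inertial, viscosity and fixed point steps.

Both papers test their methods on the following problem from Xue and Ye [4]; see [3, Example 2]. A *full Steiner topology* is a tree with $N$ leaves, the *terminals*, and $N-2$ *Steiner vertices* of degree three. The terminals are fixed at $b_1,\dots,b_N\in\mathbb R^d$, and we seek positions $x$ of the Steiner vertices that minimize the total length. If $a(x)=Bx-c$ lists the edge vectors, the problem is

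$$L=\min_x\sum_e\|a_e(x)\|=\min_x\max_{z\in Z}\langle z,Bx-c\rangle,\qquad Z=\{z:\|z_e\|\le1\ \ \forall e\}. \tag{3}$$

This is the VIP with

$$u=(x,z),\qquad \Omega=\mathbb R^{d(N-2)}\times Z,\qquad Au=(B^Tz,\;c-Bx). \tag{4}$$

The experiments report fast convergence, which the available theory does not explain:

(i) Classical linear convergence results need an error bound, usually obtained from strong monotonicity or polyhedrality [5]. Problem (4) has neither.

(ii) Fast local convergence is known under regularity assumptions for Newton-type methods on sums of norms [6,7] and for splitting methods on conic programs [8,9]. General conic programs do need some assumption, as a sublinear example in [9] shows. In (3), edges can collapse, strict complementarity can fail and the minimizer need not be unique.

(iii) Polynomial bounds for first-order methods on random data, in the spirit of smoothed analysis [10], are known for matrix games [11] and linear programs [12]. Those problems are polyhedral and their matrices are random. In (3), the matrix is fixed by the topology.

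This motivates our question: *how many iterations does the PCM need on (3), and which property of the network decides this number?* Let $\sigma$ and $\Delta$ be the least and greatest distances between terminals. Scale the terminals to diameter one. Let $T(\varepsilon)$ be the number of iterations that brings every start in $\Omega$, with Steiner points in the convex hull of the terminals, within $\varepsilon$ of $\mathcal S$. For distinct terminals and $d\ge2$, our contributions are as follows.

- The PCM converges linearly from every start. Under an explicit angle condition with parameter $\omega$, we have $T(\varepsilon)=O(N^2(\omega^{-2}+\Delta/\sigma)\log(N/\varepsilon))$ (Theorem 1). The powers of $\omega$ and $\Delta/\sigma$ cannot be improved (Examples 1 and 2).
- Steiner trees, including all Steiner minimal trees, satisfy the condition with $\omega=1/2$ in every dimension (Corollary 1).
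- For any fixed full topology with Gaussian perturbations of the terminals, $T(\varepsilon)$ is polynomial with high probability, and in expectation if $d\ge3$ (Theorem 2). For four terminals in the plane, $\mathbb E\,T(1/20)=\infty$ (Example 3).

To our knowledge, these are the first bounds for the PCM on (3) that are polynomial in $N$ and logarithmic in $1/\varepsilon$. They concern this method, whose steps cost $O(Nd)$ operations. They do not improve the arithmetic complexity of the interior point method in [4].

Two ideas come from earlier work. Reading $z_e$ as a force in an edge is classical [13]. Keeping the gap term in the descent inequality, rather than only the residual, is in the spirit of Fercoq [14].

## 2. Preliminaries

Throughout, $N\ge3$, $d\ge2$ and the terminals are distinct. There are $2N-3$ edges. Each edge $e$ is oriented from $e^-$ to $e^+$, and $a_e(x)=x_{e^+}-x_{e^-}$, with $x_i=b_i$ at terminals. Reversing $e$ only changes the signs of $a_e$ and $z_e$, so we reorient edges freely. Put $f(x)=\sum_e\|a_e(x)\|$.

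We have $(B\xi)_e=\xi_{e^+}-\xi_{e^-}$, with $\xi=0$ at terminals, so $\|B\|^2\le6$. Hence $A$ is $3$-Lipschitz. Also $\langle Au-Au',u-u'\rangle=0$ for all $u,u'$. The normal cone of $\Omega$ is denoted by $\mathcal N_\Omega$.

A *flow* is a vector $z$ with $B^Tz=0$. Let $z^i$ be its entry on the edge of terminal $i$, oriented toward $i$. The *value* of a flow is

$$\operatorname{val}(z,b):=\sum_i\langle z^i,b_i\rangle=\langle z,a(x)\rangle\quad\text{for every }x. \tag{5}$$

Let $X^*$ be the set of minimizers of $f$, and $Z^*$ the set of flows in $Z$ of maximal value. The following facts are standard.

**Lemma 1.** *The maximal value equals $L$, we have $L\le N\Delta$, and $\mathcal S=X^*\times Z^*$. Some point of $X^*$ has all its Steiner points in the convex hull of the terminals. If $\bar z\in Z^*$, then $x\in X^*$ if and only if $\langle\bar z_e,a_e(x)\rangle=\|a_e(x)\|$ for all $e$. In that case $a_e(x)=\|a_e(x)\|\bar z_e$.*

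**Proof.** Projecting the Steiner points onto the convex hull lengthens no edge, so a minimizer $\bar x$ exists there. Placing all of them at $b_1$ gives $L\le N\Delta$. The condition $0\in\partial f(\bar x)$ gives a flow in $Z$ of value $L$. The rest follows from (5) and the Cauchy–Schwarz inequality, since $\mathcal S$ is the set of saddle points of (3). □

We use the exterior product, for which $\|p\wedge q\|^2=\|p\|^2\|q\|^2-\langle p,q\rangle^2$. The triangle inequality for the sine of the angle between lines gives

$$\|p\wedge q\|\,\|s\|\le\|p\wedge s\|\,\|q\|+\|s\wedge q\|\,\|p\|. \tag{6}$$

For an edge $e$ with endpoint $q$, the *branch* $\mathcal B(q,e)$ consists of $e$ and all edges beyond $e$ as seen from $q$, oriented away from $q$. Let $\varphi$ be a function on its vertices that vanishes at all its terminals other than $q$. For any bilinear product, summation by parts gives

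$$\sum_{j\in\mathcal B(q,e)}\zeta_j\cdot(\varphi_{j^+}-\varphi_{j^-})=\sum_w(B^T\zeta)_w\cdot\varphi_w-\zeta_e\cdot\varphi_q, \tag{7}$$

where $w$ runs over the Steiner vertices of the branch other than $q$.

**Lemma 2** (Hoffman [15])**.** *For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of the violation at that point.*

## 3. Results

We study Steps 2 and 3 of [3, Algorithm 1]. The complete algorithm is treated in Corollary 2.

> **Algorithm 1.** Choose $\eta\in(0,2)$, $\rho,\vartheta\in(0,1)$ and $u_0\in H$.
>
> **Step 1.** Let $\beta_n$ be the largest of $1,\rho,\rho^2,\dots$ for which $y_n=P_\Omega(u_n-\beta_nAu_n)$ satisfies $\beta_n\|Au_n-Ay_n\|\le\vartheta\|u_n-y_n\|$.
>
> **Step 2.** Compute $u_{n+1}$ by (2), with $\gamma_n=1$ if $\Theta_n=0$.

Below, $C$ and $c_0$ denote positive constants depending only on $\eta,\rho,\vartheta$. The value of $C$ may change from line to line.

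A start $(x,z)\in\Omega$ is *admissible* if all its Steiner points lie in the convex hull of the terminals. For $\varepsilon\in(0,1)$, let $T(\varepsilon)$ be the least $n$ such that $\operatorname{dist}(u_n,\mathcal S)\le\varepsilon$ for all admissible starts, when the algorithm is run with the terminals $b_i/\Delta$.

**Lemma 3.** *Put $v_n=\Theta_n/\beta_n$. Then $v_n\in Ay_n+\mathcal N_\Omega(y_n)$, $\|u_n-y_n\|\le C\|v_n\|$ and $0<\gamma_n\beta_n\le1/(1-\vartheta)$. For every $u\in H$,*

$$\|u_{n+1}-u\|^2=\|u_n-u\|^2-\eta(2-\eta)\gamma_n^2\beta_n^2\|v_n\|^2-2\eta\gamma_n\beta_n\langle v_n,y_n-u\rangle. \tag{8}$$

*For $\bar u\in\mathcal S$, we have $\langle v_n,y_n-\bar u\rangle\ge0$ and*

$$\|u_{n+1}-\bar u\|^2\le\|u_n-\bar u\|^2-c_0\big(\|v_n\|^2+\langle v_n,y_n-\bar u\rangle\big). \tag{9}$$

**Proof.** The inclusion follows from $u_n-\beta_nAu_n-y_n\in\mathcal N_\Omega(y_n)$. Every $\beta\le\vartheta/3$ passes the test, so $\rho\vartheta/3\le\beta_n\le1$. The test gives

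$$\langle u_n-y_n,\Theta_n\rangle\ge(1-\vartheta)\|u_n-y_n\|^2,\qquad(1-\vartheta)\|u_n-y_n\|\le\|\Theta_n\|\le(1+\vartheta)\|u_n-y_n\|.$$

Hence $(1-\vartheta)/(1+\vartheta)^2\le\gamma_n\le1/(1-\vartheta)$. Expanding the square and using $\langle\Theta_n,u_n-y_n\rangle=\gamma_n\|\Theta_n\|^2$ gives (8). Monotonicity of $A+\mathcal N_\Omega$ gives $\langle v_n,y_n-\bar u\rangle\ge0$, and (9) follows. □

The inner product in (9) is discarded in [3, (31)–(32)]. We shall use it to control both forces and positions. Fix $(\bar x,\bar z)\in\mathcal S$ and put $\ell_e=\|a_e(\bar x)\|$.

**Lemma 4.** *For every family $\zeta=(\zeta_e)$ of vectors in $\mathbb R^d$,*

$$\|\zeta\|^2\le4N^2\|B^T\zeta\|^2+\frac{16N^2}{\sigma}\sum_e\ell_e\|\zeta_e\|^2. \tag{10}$$

*In particular, $Z^*=\{\bar z\}$.*

**Proof.** Let $\varrho$ be the path distance in the tree with edge lengths $\ell_e$. Distinct terminals have $\varrho$-distance at least $\sigma$.

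Fix an edge $e$. It has an endpoint $q$ such that all terminals beyond $e$ are at $\varrho$-distance at least $\sigma/2$ from $q$. Otherwise, two terminals on opposite sides of $e$ would be at distance less than $\sigma$.

On $\mathcal B(q,e)$ put $\varphi_w=\max\{0,1-2\varrho(w,q)/\sigma\}$. Then $\varphi_q=1$, the function vanishes at the terminals beyond $e$, and

$$|\varphi_{j^+}-\varphi_{j^-}|\le\min\{1,2\ell_j/\sigma\}\le(2\ell_j/\sigma)^{1/2}.$$

By (7) and the Cauchy–Schwarz inequality,

$$\|\zeta_e\|\le\sqrt N\,\|B^T\zeta\|+\Big(\frac{4N}{\sigma}\sum_j\ell_j\|\zeta_j\|^2\Big)^{1/2}.$$

Squaring and summing over fewer than $2N$ edges proves (10). By Lemma 1, two optimal flows agree on every edge with $\ell_e>0$, so (10) shows that they are equal. □

We call $\bar z_e$ the *force* in $e$. Scaling the terminals does not change the forces.

**Definition 1.** Let $0<\omega\le1$. An edge is *$\omega$-slack* if $\|\bar z_e\|^2\le1-\omega^2$. A *cluster* is a connected component of the graph formed by all vertices and the $\omega$-slack edges. The problem is *$\omega$-rigid* if every cluster either contains a terminal or meets two edges $e,e'$ with $\|\bar z_e\wedge\bar z_{e'}\|\ge\omega$. Here an edge *meets* a cluster if it has at least one endpoint in it.

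Slack edges have length zero, so each cluster occupies a single point. Rigidity says that this point is held in place by a terminal or by two transversal forces.

To measure errors in position, put

$$Q_e=(I-\bar z_e\bar z_e^T)^{1/2},\qquad r_e(g)=\big(\|Q_eg\|^2+\min\{0,\langle\bar z_e,g\rangle\}^2\big)^{1/2}.$$

The map $g\mapsto(Q_eg,\langle\bar z_e,g\rangle)$ is an isometry, so $r_e$ is $1$-Lipschitz. Moreover,

$$\|Q_eg\|^2=(1-\|\bar z_e\|^2)\|g\|^2+\|\bar z_e\wedge g\|^2, \tag{11}$$

$$r_e(g)^2=\|g\|^2-\max\{0,\langle\bar z_e,g\rangle\}^2\le2\|g\|\big(\|g\|-\langle\bar z_e,g\rangle\big). \tag{12}$$

**Lemma 5.** *There is $h\ge1$, depending on the problem, such that*

$$\operatorname{dist}(x,X^*)\le h\sqrt N\sum_er_e(a_e(x))\quad\text{for all }x. \tag{13}$$

*If the problem is $\omega$-rigid, then $X^*=\{\bar x\}$ and one can take $h=10/\omega$.*

**Proof.** By Lemma 1, $X^*$ is defined by the linear conditions $Q_ea_e(x)=0$ and $\langle\bar z_e,a_e(x)\rangle\ge0$. Thus Lemma 2 gives (13).

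Now assume $\omega$-rigidity. Put $\xi=x-\bar x$, extended by zero at the terminals. Write $R_e=r_e(a_e(x))$ and $R=\sum_eR_e$. It suffices to prove $\|\xi_w\|\le10R/\omega$ at every vertex $w$.

Since $Q_ea_e(\bar x)=0$, we have $\|Q_e(B\xi)_e\|\le R_e$. By (11),

$$\|\bar z_e\wedge(B\xi)_e\|\le R_e,\qquad(1-\|\bar z_e\|^2)^{1/2}\|(B\xi)_e\|\le R_e. \tag{14}$$

Apply (7) with the exterior product, $\zeta=\bar z$ and $\varphi=\xi$. Since $B^T\bar z=0$,

$$\|\bar z_e\wedge\xi_q\|\le R\quad\text{for every edge }e\text{ and each endpoint }q\text{ of }e. \tag{15}$$

This balance of moments is the reason why errors add along the tree instead of multiplying.

Let $K$ be the cluster of $w$. If $K$ contains a terminal, summing the second inequality of (14) along a path gives $\|\xi_w\|\le R/\omega$.

Otherwise, choose edges $e,e'$ meeting $K$ for which $\mu=\|\bar z_e\wedge\bar z_{e'}\|$ is largest. Then $\mu\ge\omega$. Let $j$ be an edge of $K$. If $\|\bar z_j\|\le1/2$, then $\|(B\xi)_j\|\le2R_j$ by (14). If $\|\bar z_j\|>1/2$, then (6), (14) and the choice of $\mu$ give

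$$\|\bar z_e\wedge(B\xi)_j\|\le2\big(\mu\|(B\xi)_j\|+R_j\big)\le2(\mu/\omega+1)R_j.$$

In both cases $\|\bar z_e\wedge(B\xi)_j\|\le4\mu R_j/\omega$. Sum along the path in $K$ from an endpoint of $e$ to $w$ and use (15). This gives $\|\bar z_e\wedge\xi_w\|\le5\mu R/\omega$, and the same holds for $e'$. Finally, (6) yields $\mu\|\xi_w\|\le10\mu R/\omega$. □

We now prove the main deterministic result.

**Theorem 1.** *Let the terminals be distinct, let $u_0$ be arbitrary, and put $D_n=\operatorname{dist}(u_n,\mathcal S)$. With $h$ as in Lemma 5,*

$$D_{n+1}^2\le\Big(1-\frac1\kappa\Big)D_n^2\quad\forall n\ge0,\qquad\kappa=CN^2\Big[h^2\Big(1+\Delta+\frac{D_0}{\sqrt N}\Big)+\frac1\sigma\Big]. \tag{16}$$

*The sequence converges to some $u_\infty\in\mathcal S$, and $\|u_n-u_\infty\|\le2D_n$. If the problem is $\omega$-rigid, then*

$$T(\varepsilon)\le CN^2\Big(\frac1{\omega^2}+\frac\Delta\sigma\Big)\log\frac N\varepsilon. \tag{17}$$

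**Proof.** Fix $n$ and take $\bar u=(\bar x,\bar z)=P_{\mathcal S}u_n$. Write $y_n=(x,z)$ and $v_n=(v',v'')$, and put

$$E=\|v_n\|^2+\langle v_n,y_n-\bar u\rangle,\qquad\Lambda=1+\Delta+D_0/\sqrt N.$$

By (9), $D_{n+1}^2\le D_n^2-c_0E$. Hence $(D_n)$ is nonincreasing, and $\|v_n\|+\|y_n-\bar u\|\le CD_0$.

The inclusion in Lemma 3 says that $v'=B^Tz$ and that $g=a(x)+v''$ satisfies $\langle g_e,z_e\rangle=\|g_e\|$ for all $e$. Since $B^T\bar z=0$,

$$\langle v_n,y_n-\bar u\rangle=\langle g-a(\bar x),z-\bar z\rangle=\sum_e\big(\|g_e\|-\langle\bar z_e,g_e\rangle\big)+\sum_e\ell_e\big(1-\langle\bar z_e,z_e\rangle\big). \tag{18}$$

All terms are nonnegative, so each sum is at most $E$.

As $\|z_e-\bar z_e\|^2\le2(1-\langle\bar z_e,z_e\rangle)$, Lemma 4 gives

$$\|z-\bar z\|^2\le(4+32/\sigma)N^2E. \tag{19}$$

Next,

$$\sum_e\|g_e\|\le L+\sqrt{2N}\,\big(\sqrt6\,\|x-\bar x\|+\|v_n\|\big)\le CN\Lambda.$$

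By (12), (18) and the Cauchy–Schwarz inequality,

$$\sum_er_e(a_e(x))\le\sum_er_e(g_e)+\sqrt{2N}\,\|v_n\|\le\Big(2E\sum_e\|g_e\|\Big)^{1/2}+\sqrt{2NE}\le C\sqrt{N\Lambda E}.$$

Lemma 5 now gives $\operatorname{dist}(x,X^*)^2\le CN^2h^2\Lambda E$. Combining this with (19) and $\|u_n-y_n\|^2\le CE$, we obtain

$$D_n^2\le CN^2(h^2\Lambda+1/\sigma)E.$$

This proves (16).

By (9), all later iterates lie within $D_n$ of $P_{\mathcal S}u_n$. Hence the sequence is Cauchy and its limit satisfies the stated bound. Finally, for diameter one and an admissible start, Lemma 1 gives $D_0^2\le(N-2)+4(2N-3)\le9N$. Taking $h=10/\omega$ in (16) proves (17). □

Following [13], call a network a *Steiner tree* if, after its edges of length zero are contracted, any two edges with a common vertex form an angle of at least $120^\circ$. A network that is shortest among all topologies has this property [13].

**Corollary 1.** *If the terminals are distinct and some shortest network with the given topology is a Steiner tree, then the problem is $\frac12$-rigid. Hence, in every dimension $d\ge2$,*

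$$T(\varepsilon)\le CN^2\,\frac\Delta\sigma\,\log\frac N\varepsilon.$$

**Proof.** If $k$ unit vectors have pairwise inner products at most $-1/2$, their sum has squared norm at most $k-k(k-1)/2$. So every vertex of the contracted tree has degree at most three. At degree three, the directions sum to zero and all angles equal $120^\circ$.

A contracted vertex contains at most one terminal. If it contains $j\ge1$ Steiner vertices, its degree is $j+2$ without a terminal and $j+1$ with one. This leaves three cases.

*Case I: no terminal and $j=1$.* Two of the forces have exterior product of norm $\sqrt3/2$.

*Case II: a terminal and $j=1$.* The Steiner vertex has two unit outward forces at an angle $\alpha\ge120^\circ$. If $\alpha\le150^\circ$, then $\sin\alpha\ge1/2$. Otherwise, the edge to the terminal carries a force of norm $2\cos(\alpha/2)<\sqrt3/2$, so it is $\frac12$-slack.

*Case III: a terminal and $j=2$.* One Steiner vertex has two unit forces at $120^\circ$. The other is joined to the terminal by an edge with zero force, because the three outward directions sum to zero.

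Thus every cluster satisfies Definition 1 with $\omega=1/2$. □

The bound does not depend on the length of the shortest edge or on a strict complementarity margin. For instance, it covers a terminal at which two edges meet at exactly $120^\circ$.

**Corollary 2.** *Apply [3, Algorithm 1] to (4) under the standing assumptions of [3, Section 3], which include the existence of a common solution. Suppose that the terminals are distinct, the shortest network is unique, and the viscosity weights satisfy $\delta_{n+1}/\delta_n\to1$. Then the distance from the $n$th iterate to the solution is $O(\delta_n)$.*

**Proof.** By Lemma 4, $\mathcal S=\{\bar u\}$. Denote the iterates by $u_n$ and the inertial points by $w_n$, so that $\|w_n-u_n\|=o(\delta_n)$. Let $w_n^+$ be the result of one step of our Algorithm 1 from $w_n$. By [3, Lemma 10] and its proof, these sequences are bounded and

$$u_{n+1}=\theta_nu_n+(1-\theta_n)q_n+O(\delta_n),\qquad\|q_n-\bar u\|\le\|w_n^+-\bar u\|,$$

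where $q_n$ is the output of the fixed point steps and $\limsup\theta_n<1$. Theorem 1 gives $\|w_n^+-\bar u\|\le\lambda\|w_n-\bar u\|$ with a fixed $\lambda<1$. Hence, for large $n$,

$$\|u_{n+1}-\bar u\|\le\lambda'\|u_n-\bar u\|+O(\delta_n)$$

with $\lambda'<1$. Dividing by $\delta_{n+1}$ shows that $\|u_n-\bar u\|/\delta_n$ is bounded. □

**Remark 1.** From (16), $D_n\le2\kappa(D_n-D_{n+1})\le2\kappa\|u_{n+1}-u_n\|$. For our Algorithm 1, the usual stopping test on successive iterates therefore bounds the true error.

## 4. Application

We apply Theorem 1 to an arbitrary fixed full topology with random terminals

$$b_i=\hat b_i+\tau G_i,\qquad i=1,\dots,N. \tag{20}$$

Here the $\hat b_i$ form any configuration of diameter at most one, $\tau>0$, and the $G_i$ are independent standard Gaussian vectors. The terminals are almost surely distinct. Put

$$m=1\ \text{ if }d=2,\qquad m=2\ \text{ if }d\ge3.$$

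All events below are semialgebraic in $b$, or countable combinations of such events, and so are measurable.

We first show that a failure of rigidity is visible in a bounded part of the tree.

**Lemma 6.** *Let $0<\omega\le1/100$ and suppose that the problem is not $\omega$-rigid. Then there exist*

- *a subtree $K_0$ consisting of at most five Steiner vertices;*
- *four edges $e_1,\dots,e_4$ leaving $K_0$, oriented outward, and signs $\chi_1,\dots,\chi_4$;*
- *a subspace $W$ spanned by $m$ of the first $m+1$ coordinate vectors,*

*such that the vectors $p_j=\chi_j\bar z_{e_j}$ satisfy*

$$\|p_i-p_j\|\le3\omega\ \ \forall i,j,\qquad\|p_4\wedge\bar z_e\|\le\omega\ \text{ for all edges }e\text{ of }K_0,\qquad\|s\wedge p_4\|\ge\tfrac12\|s\|\ \ \forall s\in W. \tag{21}$$

**Proof.** Some cluster $K$ contains no terminal, and any two forces on edges meeting it have exterior product of norm less than $\omega$. Its $|K|+2$ leaving edges are not slack. Thus any two of their forces $p,p'$ satisfy $\langle p,p'\rangle^2\ge(1-\omega^2)^2-\omega^2$, and so

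$$|\langle p,p'\rangle|\ge1-3\omega^2. \tag{22}$$

If $|K|=1$, the three outward forces sum to zero. This gives $|\langle p,p'\rangle|\le(1+\omega^2)/2$, contrary to (22). If $|K|=2$, take $K_0=K$.

If $|K|\ge3$, root $K$ at one leaving edge. It becomes a binary tree whose leaves are the other leaving edges, of which there are at least four. A minimal descendant subtree with at least four leaves has at most six leaves, hence at most five inner vertices. Let these vertices form $K_0$, and choose four of its leaves.

Choose the signs so that $\langle p_j,p_4\rangle>0$. By (22), $\|p_j-p_4\|^2\le6\omega^2$. All the products $\langle p_i,p_j\rangle$ are then positive, and (22) gives the first condition in (21). The second holds by the choice of $K$.

To obtain $W$, omit from the first $m+1$ coordinates one in which $p_4$ is largest in absolute value. Then $\|P_Wp_4\|^2\le\frac23\|p_4\|^2$. Hence $\|s\wedge p_4\|\ge\|s\|\|p_4\|/\sqrt3\ge\|s\|/2$ for $s\in W$. □

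The next lemma is the main probabilistic step. Translating whole branches sideways destroys (21), and there are $2m$ independent ways to do so.

**Lemma 7.** *For $L_0>0$ and $0<\omega\le1/100$,*

$$\mathbb P\big(\text{the problem is not }\omega\text{-rigid and }L(b)\le L_0\big)\le CN\Big(\frac{\sqrt N\,L_0\,\omega}{\tau}\Big)^{2m}. \tag{23}$$

**Proof.** Since degrees are at most three, there are at most $CN$ choices of the data in Lemma 6. Fix one. Let $\mathcal F$ be the set of configurations $b$ with distinct terminals that satisfy (21) and $L(b)\le L_0$. Let $\mathcal B_j$ be the branch starting with $e_j$. The four branches have disjoint edge sets and disjoint, nonempty terminal sets.

For $s=(s_1,s_2)\in W^2$, define a displacement $t(s)$ of the terminals. It equals $\chi_1s_1$ on $\mathcal B_1$, $\chi_2s_2$ on $\mathcal B_2$, $-\chi_3(s_1+s_2)$ on $\mathcal B_3$, and zero elsewhere. For every flow $z$,

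$$\operatorname{val}(z,t(s))=\langle s_1,\chi_1z_{e_1}-\chi_3z_{e_3}\rangle+\langle s_2,\chi_2z_{e_2}-\chi_3z_{e_3}\rangle. \tag{24}$$

We claim that

$$b\in\mathcal F\ \text{ and }\ b+t(s)\in\mathcal F\quad\Longrightarrow\quad\mu:=\max\{\|s_1\|,\|s_2\|\}\le2000\,L_0\,\omega. \tag{25}$$

By symmetry, assume $\mu=\|s_1\|>0$. Write $t=t(s)$ and $L=L(b)$. By (21) and (24), the optimal flows at both $b$ and $b+t$ satisfy $|\operatorname{val}(\cdot,t)|\le6\omega\mu$. Using the one at $b+t$, we get

$$L(b+t)\le L+6\omega\mu. \tag{26}$$

For a lower bound, we modify the optimal flow $\bar z$ at $b$. Put $p=p_4$. Let $\nu$ be the unit vector along the component of $s_1$ orthogonal to $p$, which is nonzero by (21). Define

$$Jg=\big(\langle p,g\rangle\nu-\langle\nu,g\rangle p\big)/\|p\|.$$

Then $J$ is skew-symmetric, $\|J\|=1$, and

$$\langle s_1,Jp\rangle=\|s_1\wedge p\|\ge\mu/2,\qquad|\langle g,Jp\rangle|\le\|g\wedge p\|\quad\forall g. \tag{27}$$

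Let $\zeta$ be the sum of the following four families, each extended by zero:

1. $J\bar z_e$ on every edge $e$ of $\mathcal B_1$;
2. $\chi_1J(p-p_1)$ along one path in $\mathcal B_1$ that starts with $e_1$ and ends at a terminal;
3. $-\chi_1\chi_4J\bar z_e$ on every edge $e$ of $\mathcal B_4$;
4. $\chi_1Jp$ along the path in $K_0$ from $e_4^-$ to $e_1^-$, which may be empty.

Conservation holds inside the two branches because $\bar z$ is a flow. It holds in $K_0$ because $\zeta_{e_1}=\chi_1Jp=-\zeta_{e_4}$. So $\zeta$ is a flow, and it vanishes on $e_2$ and $e_3$.

Skew-symmetry, (21) and (27) give $\|\zeta_e\|\le2$ and $|\langle\zeta_e,\bar z_e\rangle|\le3\omega$ for every edge. By (5), Lemma 1 and (24),

$$\operatorname{val}(\zeta,b)=\sum_e\ell_e\langle\zeta_e,\bar z_e\rangle\ge-3\omega L,\qquad\operatorname{val}(\zeta,t)=\langle s_1,Jp\rangle\ge\mu/2.$$

Moreover, $\|\bar z_e+30\omega\zeta_e\|^2\le1+3780\omega^2$. Hence $(\bar z+30\omega\zeta)/\lambda$ is a flow in $Z$, where $\lambda=1+1890\omega^2\le4/3$. Its value at $b+t$ is at most $L(b+t)$, so (26) gives

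$$L-90\omega^2L-6\omega\mu+15\omega\mu\le\lambda(L+6\omega\mu)\le L+1890\omega^2L+8\omega\mu.$$

Therefore $\mu\le1980\,\omega L$, which proves (25).

The map $s\mapsto t(s)$ is injective and $\|t(s)\|\le2\sqrt N\mu$. Thus $\mathcal F$ meets each translate of the $2m$-dimensional space $t(W^2)$ in a set of diameter at most $4000\sqrt NL_0\omega$. The conditional Gaussian density on such a translate is at most $(2\pi\tau^2)^{-m}$. Hence $\mathbb P(\mathcal F)\le C(\sqrt NL_0\omega/\tau)^{2m}$. Summing over the choices of data proves (23). □

**Theorem 2.** *Fix any full Steiner topology, let $d\ge2$, and let the terminals be given by (20). For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$T(\varepsilon)\le CN^5\Big(\frac N\delta\Big)^{1/m}\Big(\frac1{\tau^2}+d+\log\frac N\delta\Big)\log\frac N\varepsilon\qquad\forall\varepsilon\in(0,1). \tag{28}$$

*If $d\ge3$, then*

$$\mathbb E\,T(\varepsilon)\le CN^{11/2}\Big(\frac1{\tau^2}+d+\log N\Big)\log\frac N\varepsilon. \tag{29}$$

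**Proof.** Put $\Delta_0=1+2\tau\big(\sqrt d+\sqrt{2\log(3N/\delta)}\big)$. The Gaussian bound $\mathbb P(\|G_i\|>\sqrt d+r)\le e^{-r^2/2}$ gives $\mathbb P(\Delta>\Delta_0)\le\delta/3$.

The first two coordinates of $b_i-b_j$ have joint density at most $1/(4\pi\tau^2)$. Hence $\mathbb P(\sigma<r)\le N^2r^2/(8\tau^2)$. So $\sigma\ge\tau\sqrt\delta/N$ except with probability at most $\delta/8$.

Apply Lemma 7 with

$$L_0=N\Delta_0,\qquad\omega=c_1\,\frac{\tau}{N^{3/2}\Delta_0}\Big(\frac\delta N\Big)^{1/(2m)}.$$

Since $\tau\le\Delta_0$, a sufficiently small constant $c_1$ makes $\omega\le1/100$ and the right side of (23) at most $\delta/3$.

Outside these three exceptional events, $L\le N\Delta\le L_0$, the problem is $\omega$-rigid, and

$$\frac1{\omega^2}+\frac\Delta\sigma\le CN^3\Big(\frac N\delta\Big)^{1/m}\Big(\frac{\Delta_0}\tau\Big)^2.$$

Now (17) gives (28). The right side of (28) bounds the $(1-\delta)$-quantile of $T(\varepsilon)$. For $m=2$, integrating it over $\delta\in(0,1)$ gives (29). □

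## 5. Examples

The examples in this section are exact lower bounds for Algorithm 1, valid for every choice of $\eta,\rho,\vartheta$. They rest on one observation.

**Lemma 8.** *Let $u_0=(x,z)$, where $z\in Z$ is a flow, and put $\Gamma=f(x)-\operatorname{val}(z,b)$. Then $\|u_n-u_0\|^2\le4n\Gamma/(1-\vartheta)$.*

**Proof.** Write $y_n=(x',z')$. Since $u_0\in\Omega$ and $B^Tz=0$,

$$\langle v_n,y_n-u_0\rangle\ge\langle Ay_n,y_n-u_0\rangle=\langle Au_0,y_n-u_0\rangle=-\langle a(x),z'-z\rangle\ge-\Gamma.$$

Insert this in (8) with $u=u_0$ and sum. □

**Example 1** (close terminals)**.** Take a triangle with $\|b_1-b_3\|=\|b_2-b_3\|=1$ and $\|b_1-b_2\|=\sigma\le1$. Its angles are less than $120^\circ$, so the shortest network is a Steiner tree with three unit forces.

Let $z$ carry the vector $b_3-b_1$ from terminal 1 to terminal 3 and vanish on the remaining edge. The admissible start $(\bar x,z)$ is at distance at least one from the solution, and $\Gamma=L-1\le\sigma$. By Lemma 8,

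$$T(1/2)\ge\frac{1-\vartheta}{16\,\sigma}.$$

So the power of $\Delta/\sigma$ in (17) and Corollary 1 is optimal.

In the next two examples, $b_1,b_2$ are joined to one Steiner vertex and $b_3,b_4$ to the other. Then $L\ge\|b_1-b_2\|+\|b_3-b_4\|$.

**Example 2** (a flat crossing)**.** Let $p,p'$ be unit vectors at an angle $\phi\in(0,\pi/2]$, and put $\omega=\sin\phi$. Take

$$b_1=-p/4,\qquad b_2=p/4,\qquad b_3=-p'/2,\qquad b_4=p'/2.$$

Then $\Delta=1$ and $\sigma\ge1/4$. Placing both Steiner points at the origin is optimal. The middle force is zero, so the problem is $\omega$-rigid.

Start with the forces $\bar z$ and both Steiner points at $p/4$. The distance to the solution exceeds $1/3$. The inequality $\sqrt{s^2+r^2}\le s+r^2/(2s)$, for $s>0$, gives $\Gamma\le\omega^2$. Hence

$$T(1/6)\ge\frac{1-\vartheta}{144\,\omega^2}.$$

So the power of $\omega$ in (17) is optimal, and no bound in terms of $N$, $\Delta/\sigma$ and $\varepsilon$ holds for all instances.

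**Example 3** (infinite expectation in the plane)**.** Let $N=4$ and $d=2$ in (20), with any $\hat b$ and $\tau>0$. By Lemmas 5 and 7, the shortest network $\bar x$ is almost surely unique.

Let $0<\phi\le1/2$ and consider the following event. The points $b_3$ and $b_4$ lie within $1/10$ of $(-2,0)$ and $(2,0)$, respectively. In orthonormal coordinates centered at their midpoint, with first axis along $b_4-b_3$,

$$b_1\in[-\tfrac32,-1]\times[-\phi,\phi],\qquad b_2\in[1,\tfrac32]\times[-\phi,\phi].$$

The Gaussian density is bounded below on compact sets. So this event has probability at least $c_2\phi^2$, where $c_2>0$ depends on $\hat b$ and $\tau$. On it, $1\le\Delta\le5$.

Let $x^\pm$ place both Steiner points at $(\pm\frac12,0)$ in the new coordinates. As in Example 2, $f(x^\pm)-L\le2\phi^2$. Since $\|x^+-x^-\|=\sqrt2$, one of $x^\pm$ is at distance at least $1/2$ from $\bar x$.

After scaling, one of the admissible starts $(x^\pm,\bar z)$ is therefore at distance at least $1/10$ from the solution and has $\Gamma\le2\phi^2$. Lemma 8 gives $T(1/20)\ge(1-\vartheta)/(3200\phi^2)$. Consequently, for some $c_3>0$ and all large $k$,

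$$\mathbb P\big(T(1/20)\ge k\big)\ge\frac{c_3}k,\qquad\text{and so}\qquad\mathbb E\,T(1/20)=\infty.$$

Thus (29) fails in the plane, and the power of $\delta$ in (28) is optimal there.

## 6. Conclusions

On a full Steiner topology with distinct terminals, the projection and contraction method converges linearly. For rigid problems, its iteration count is bounded in terms of the number and separation of the terminals and the angles between the forces. This bound is polynomial in $N$, $\Delta/\sigma$ and $\log(1/\varepsilon)$ for Steiner trees. Flat crossings can make the method arbitrarily slow. Under Gaussian perturbation they are rare enough to give a polynomial expected count for $d\ge3$, but not for $d=2$. We do not claim that the powers of $N$ are optimal, and we have not treated coincident terminals, unequal edge weights or topologies with cycles.
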